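\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Div}{\mathcal{D}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\lvreml}{\textsc{lvreml}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\title{Maximum-likelihood latent variance components with known confounders: an exact solution for separated signals and a factor-two spectral solution for all data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Correlations between gene expression samples are often modelled as random effects of known and latent confounders. Malik and Michoel gave an analytic restricted maximum-likelihood solution of this model, \lvreml. They proved that it minimizes the residual variance, and asked whether it also maximizes the total likelihood. We show that it almost never does, and that its deviance can exceed the minimum by an arbitrarily large factor. We then give solutions with guarantees on the total likelihood. Applying a scalar filter to the sample covariance matrix before the \lvreml\ eigendecomposition, and searching over one scale parameter, yields at most twice the minimum deviance. This holds for every positive definite sample covariance matrix and any numbers of known and latent factors. If the relative error of the sample covariance matrix is below a fixed fraction of the relative gap between signal and noise, an explicit iteration converges geometrically from the filtered solution to the unique global maximum. For Gaussian data with a given gap, a number of genes proportional to the number of samples suffices. Some condition of this kind is needed, because in general it is NP-hard to approximate the minimum deviance within a certain constant factor greater than one.
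\end{abstract}

\section{Introduction}

The samples in a gene expression study are rarely independent. Some causes of their correlation, such as batch or ancestry, are recorded, and others have to be inferred from the expression data. Random effect models describe both kinds in one Gaussian likelihood \cite{fusi,buettner}. Without recorded confounders, the model is probabilistic principal component analysis (PCA), whose likelihood is maximized by one eigendecomposition \cite{tipping}. An eigenvalue problem also suffices when the covariance due to the known confounders and the noise is given in advance \cite{kalaitzis}. The difficulty lies in estimating the known and latent contributions together.

Malik and Michoel \cite{mm} showed that the latent variables may be taken orthogonal to the known confounders. Their method, \lvreml, performs probabilistic PCA on the orthogonal complement of the known confounders and then fits the remaining parameters in closed form. Their optimality theorem says that no other choice of the same number of latent variables leaves less residual variance \cite[Theorems 3--5]{mm}. They left open whether this solution maximizes the total likelihood \cite[Section S6.4]{mm}. The same likelihood, under a weaker positivity constraint, occurs in Ekvall's targeted principal components regression \cite{ekvall}, where its maximizer is analysed asymptotically and sought with general-purpose local solvers. We know of no earlier efficient method with a finite-sample guarantee relative to the global maximum of this likelihood.

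Here we answer the question of Malik and Michoel in the negative and supply two such guarantees. A filtered version of \lvreml\ attains at most twice the minimum deviance on all inputs. A fixed-point iteration started from it finds the exact maximum when signal and noise are separated, under a condition that involves neither the dimensions nor the size of the largest variance component. We also prove that there is no polynomial-time approximation scheme for general inputs unless $\mathrm{P}=\mathrm{NP}$.

Two ingredients come from sensor array processing. The fit for a fixed signal subspace under a positivity constraint goes back to Bresler \cite{bresler}; see also \cite{suzuki}. Our filter applies the eigenvalue weights of weighted subspace fitting, which are known to reproduce the accuracy of maximum likelihood asymptotically, in a correctly specified model of fixed dimension \cite{stoica,viberg,ottersten}. Our contribution concerning these weights is a two-sided inequality that needs neither asymptotics nor a correct model. Hardness results for other optimization problems with orthogonality constraints can be found in \cite{lai,chen}.

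\section{Results}

\subsection{\lvreml\ almost never maximizes the total likelihood}

Let $Y\in\R^{n\times m}$ contain the expression levels of $m$ genes in $n$ samples, and assume, as in \cite{mm}, that $C=YY^T/m$ is positive definite. With $d$ linearly independent known confounders $Z\in\R^{n\times d}$ and $p$ latent variables $X\in\R^{n\times p}$, the model $\M$ consists of the covariance matrices
\begin{equation}\label{eq:model}
K=\begin{pmatrix}Z&X\end{pmatrix}\Psi\begin{pmatrix}Z&X\end{pmatrix}^T+sI,\qquad \Psi\succeq0,\quad s>0 .
\end{equation}
The unknowns are $X$, the covariance matrix $\Psi$ of the effects, and the residual variance $s$. Throughout, $d$, $p$ and $q=n-d-p$ are at least one. Maximizing the likelihood means minimizing
\[
\Delta(K)=\tr(K^{-1}C)-\log\det(K^{-1}C)-n .
\]
The quantity $m\Delta(K)$ is the deviance: twice the log-likelihood ratio of the unrestricted estimate $C$ to $K$. It does not depend on the units of the data, so ratios of deviances are meaningful. We write $\Delta^*=\min_{K\in\M}\Delta(K)$.

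Let the orthonormal columns of $U_1$ and $U_2$ span the column space of $Z$ and its orthogonal complement, and put $C_{ij}=U_i^TCU_j$. The \lvreml\ latent variables are $U_2$ times the $p$ leading eigenvectors of $C_{22}$. They make no use of $C_{12}$, although this block carries information about the latent variables. For all $C$ outside a set of Lebesgue measure zero, the \lvreml\ solution is not a maximum-likelihood solution. Already for $n=3$, the ratio of its deviance to the minimum is unbounded (Theorem~\ref{thm:lvreml}).

\subsection{A filtered eigendecomposition attains at most twice the minimum deviance}

Define the filter
\begin{equation}\label{eq:filter}
g(t)=\begin{cases}(t-1)^2/t,&t\ge1,\\0,&0<t<1,\end{cases}
\end{equation}
and apply it to symmetric matrices through their eigenvalues. For a scale $s>0$, take as latent variables $U_2$ times the $p$ leading eigenvectors of
\[
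U_2^T\,g(C/s)\,U_2 .
\]
Fit the other parameters in closed form (Lemma~\ref{lem:fit}), and call the result the \emph{filtered solution} $\tilde K_s$. It always belongs to $\M$. For every $C$, $Z$ and $p$,
\begin{equation}\label{eq:two}
\min_s\Delta(\tilde K_s)\le2\Delta^* .
\end{equation}
An explicit grid of at most $1+7n\varepsilon^{-1/2}(1+\log\kappa)$ scales, where $\kappa$ is the condition number of $C$, achieves the factor $2+\varepsilon$ (Theorem~\ref{thm:two}). If the \lvreml\ latent variables are added to the candidates, the result is also at least as likely as any model built on them.

\subsection{The global maximum can be computed when signal and noise are separated}

We say that $K\in\M$ has \emph{gap} $\gamma\in(0,1)$ if its $d+p$ largest eigenvalues are at least $s/(1-\gamma)$. Suppose that some $K^\circ\in\M$ with gap $\gamma$ satisfies
\begin{equation}\label{eq:sep}
(1-\eta)K^\circ\preceq C\preceq(1+\eta)K^\circ,\qquad \theta=\eta/\gamma\le\theta_0,
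\end{equation}
where $\theta_0>0$ is an absolute constant. Then the maximum-likelihood covariance matrix is unique. The iteration \eqref{eq:iter} starts from the filtered solution at $s=\lambda_{\min}(C)$ and needs no knowledge of $K^\circ$, $\eta$ or $\gamma$. After $k$ steps, its latent subspace is within $(c_0\theta)^{k+2}$ of the maximum-likelihood subspace, where $c_0$ is an absolute constant with $c_0\theta_0\le1/2$ (Theorem~\ref{thm:exact}). In particular, the filtered solution itself differs from the maximum only at second order in $\theta$, whereas \lvreml\ can differ at first order.

For Gaussian data from the model, \eqref{eq:sep} holds with probability at least $1-2e^{-n/2}$ once $m$ exceeds a constant times $n/\gamma^2$ (Corollary~\ref{cor:gauss}). For small $\gamma$, this is the order at which a weak component first separates from the noise in ordinary PCA \cite{paul}. Global optimality follows from a certificate with explicit constants, which can be checked on the data at a stationary point found by any method (Theorem~\ref{thm:cert}).

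\subsection{A constant-factor loss is unavoidable in general}

There is an $\varepsilon_0>0$ such that approximating $\Delta^*$ within a factor $1+\varepsilon_0$ is NP-hard, when $d$ and $p$ are part of the input (Theorem~\ref{thm:hard}). The model is solved by linear algebra when it has only known or only latent confounders. With both present, no polynomial-time method maximizes its likelihood on all inputs unless $\mathrm{P}=\mathrm{NP}$.

\section{Discussion}

Minimal residual variance does not control the total likelihood, but a small change to \lvreml\ does: the sample covariance matrix should be filtered before the known confounders are projected out. The order matters because $U_2^Tg(C/s)U_2$ depends on $C_{12}$. If $C_{12}=0$, as in the experiments of \cite{mm} with expression principal components as known covariates, the filtered solution at $s=\lambda_{\min}(C)$ has the same latent variables as \lvreml.

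The results have limits. The bound \eqref{eq:two} is multiplicative, so it allows a large absolute loss when every model fits poorly. The best factor achievable in polynomial time lies between $1+\varepsilon_0$ and $2$ if $\mathrm P\ne\mathrm{NP}$, and we have not determined it. We have not optimized $\theta_0$ or carried out numerical experiments, and we do not claim that \eqref{eq:sep} holds for the yeast data of \cite{mm}.

\section{Methods}

Formal statements and proofs follow in the Supplementary Methods. The cost of the algorithms is counted in standard matrix operations, including symmetric eigendecompositions. The hardness result refers to rational inputs encoded in binary.

\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand\thesection{S\arabic{section}}
\renewcommand\theequation{S\arabic{equation}}
\bigskip
\begin{center}\LARGE\bfseries Supplementary Methods\end{center}

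\section{Preliminary results}

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. For $t>0$ let
\[
\phi(t)=t-1-\log t,\qquad \phi_+(t)=\phi(\max(t,1)),\qquad \phi_-(t)=\phi(\min(t,1)).
\]
These functions are convex and non-negative, and $\phi=\phi_++\phi_-$. The series of the logarithm gives
\begin{equation}\label{eq:scalar}
\phi(t)\ge\tfrac12(1-t)^2\quad(t\le1),\qquad \phi(1+u)\le u^2\quad(|u|\le\tfrac12).
\end{equation}
Also $g\le2\phi_+$, because $2\phi-g$ vanishes at $1$ and has derivative $(1-1/t)^2$ for $t\ge1$. For positive definite $H$ and $K$ put $\Div(H,K)=\tr\phi(H^{1/2}K^{-1}H^{1/2})$. This vanishes only if $H=K$, and $\Delta(K)=\Div(C,K)$.

The following facts are standard.

\begin{lem}\label{lem:pre}
Let $H\succ0$ and let $(R\ \,Q)$ be an orthogonal matrix.
\begin{enumerate}
\item[(a)] With $M=Q^TH^{-1}Q$, we have $\det(R^THR)=\det H\det M$ and
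\[
R(R^THR)^{-1}R^T=H^{-1}-H^{-1}QM^{-1}Q^TH^{-1}.
\]
\item[(b)] If $f$ is convex, then $\tr f(R^THR)\le\tr(R^Tf(H)R)$.
\item[(c)] If $W$ is a square matrix with $\|W\|\le1/2$, then $|\tr((H-I)W)|\le\tr\phi(H)+\|W\|_F^2$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (a) consists of the Schur complement formulas for $H^{-1}$. For (b), rotate $R$ so that $R^THR$ is diagonal, and apply Jensen's inequality to each column. In (c) we may replace $W$ by its symmetric part. Then
\[
0\le\tr\phi\bigl(H^{1/2}(I-W)H^{1/2}\bigr)=\tr\phi(H)+\tr\phi(I-W)-\tr((H-I)W).
\]
Apply \eqref{eq:scalar}, and repeat with $-W$.
\end{proof}

\section{Solution of the model for given latent variables}

A \emph{frame} is a matrix $Q\in\R^{n\times q}$ with $Q^TQ=I$ and $Z^TQ=0$. Its columns span the residual directions. By \eqref{eq:model}, $K\in\M$ if and only if
\begin{equation}\label{eq:frame}
KQ=sQ\quad\text{and}\quad K\succeq sI
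\end{equation}
for some frame $Q$ and some $s>0$. Given $Q$, we choose $X$ so that $(U_1\ X\ Q)$ is orthogonal, and put $R=(U_1\ X)$. Choosing a frame thus amounts to choosing latent variables orthogonal to $Z$. The matrix $\Psi$ is then determined by $K$, because $(Z\ X)$ has full column rank.

The next lemma is essentially known \cite{bresler,suzuki}. We prove it in the form needed here.

\begin{lem}\label{lem:fit}
For fixed $Q$ and $s$, the minimum of $\Delta$ subject to \eqref{eq:frame} is
\begin{equation}\label{eq:profile}
\Delta_Q(s)=\tr\phi(C/s)-\tr\phi_+(R^TCR/s).
\end{equation}
It is attained at $K=R\max(R^TCR,s)R^T+sQQ^T$, where the maximum acts on the eigenvalues $\mu_i$ of $R^TCR$. The best $s$ is the unique root of the piecewise linear equation
\begin{equation}\label{eq:root}
qs+\sum_i\max(s-\mu_i,0)=\tr(Q^TCQ),
\end{equation}
and lies in $[\lambda_{\min}(C),\lambda_{\max}(C)]$.
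\end{lem}

\begin{proof}
Rescale so that $s=1$. Then $K=R\Sigma R^T+QQ^T$ with $\Sigma\succeq I$. Let $\omega_i\in(0,1]$ be the diagonal entries of $\Sigma^{-1}$ in an eigenbasis of $R^TCR$. By Hadamard's inequality,
\[
\Delta(K)-\tr\phi(C)\ge\sum_i\bigl[-\log\omega_i+(\omega_i-1)\mu_i\bigr]\ge-\sum_i\phi_+(\mu_i).
\]
Equality holds if $\Sigma$ is diagonal and $\omega_i=1/\max(\mu_i,1)$. Finally, $s^2\Delta_Q'(s)$ is the left side of \eqref{eq:root} minus the right side. This is strictly increasing in $s$, non-positive at $\lambda_{\min}(C)$ and non-negative at $\lambda_{\max}(C)$.
\end{proof}

Write $K_Q$ for this best fit and $\Delta_Q=\Delta(K_Q)$. Since $(Q,s)$ may be restricted to a compact set, the minimum $\Delta^*$ is attained.

If the constraint $K\succeq sI$ is relaxed to $K\succ0$, the two diagonal blocks of $K$ are fitted separately. The minimizer is then
\[
K_Q^0=R(R^TCR)R^T+s_QQQ^T,\qquad s_Q=\tr(Q^TCQ)/q,
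\]
and by Lemma~\ref{lem:pre}(a) its value is
\begin{equation}\label{eq:free}
\Delta_Q^0=\log\det(Q^TC^{-1}Q)+q\log s_Q .
\end{equation}
Hence $\Delta_Q\ge\Delta_Q^0$, and $K_Q=K_Q^0$ whenever $R^TCR\succeq s_QI$.

\section{\lvreml\ does not maximize the likelihood}

Let $\hat X$ be the \lvreml\ latent variables, $\hat Q$ their frame and $\hat R=(U_1\ \hat X)$. The formulas of \cite[Theorems 3 and 4]{mm} give the estimate $K^0_{\hat Q}$. The question in \cite[Section S6.4]{mm} is whether $\hat X$ minimizes
\[
\L_X=\log\det(X^TSX)+q\log s_Q,\qquad S=C-CU_1C_{11}^{-1}U_1^TC,
\]
which equals $\Delta_Q^0$ up to a constant.

The hypothesis $\lambda_{\min}(C_{11})>s_{\hat Q}$ of \cite[Theorem 4]{mm} does not by itself make the estimate of $\Psi$ positive semi-definite. For example, take $Z=e_1$, $p=1$ and $C=\left(\begin{smallmatrix}4&3\\3&4\end{smallmatrix}\right)\oplus(2)$. The hypothesis holds, and the estimate is $\left(\begin{smallmatrix}2&3\\3&2\end{smallmatrix}\right)$. The proof below therefore covers this case too.

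\begin{thm}\label{thm:lvreml}
(a) Fix $Z$ and $p$. For Lebesgue-almost every $C\succ0$, the matrix $\hat X$ is not a stationary point of $\L_X$, and $K^0_{\hat Q}$ is not a minimizer of $\Delta$ over $\M$.

(b) For $n=3$, $d=p=1$ and $0<t\le1/2$, there is a $C$ such that $K^0_{\hat Q}\in\M$, $\Delta(K^0_{\hat Q})\ge t^2/2$ and $\Delta^*\le2t^4$.
\end{thm}

\begin{proof}
(a) We may assume that $C_{22}$ has simple eigenvalues. Move $\hat X$ in a direction $\hat QH$, with $H\in\R^{q\times p}$. Since $\hat X^TC\hat Q=0$, the derivative of $s_Q$ vanishes, and that of $\L_X$ is $2\tr[(\hat X^TS\hat X)^{-1}\hat X^TS\hat QH]$. Thus $\hat X$ is stationary if and only if
\[
\hat X^TCU_1C_{11}^{-1}U_1^TC\hat Q=0 .
\]
For fixed $C_{11}$ and $C_{22}$, this is a non-trivial polynomial condition on $C_{12}$. By Fubini's theorem it holds only on a null set.

Likewise, outside a null set, no column of $U_1^TC\hat X$ vanishes and $\hat R^TC\hat R-s_{\hat Q}I$ is non-singular. Indeed, its determinant is a non-zero polynomial in $C_{11}$, because $\hat X^TC\hat X\succ s_{\hat Q}I$. If $\hat R^TC\hat R\succ s_{\hat Q}I$, then $\Delta_Q=\Delta_Q^0$ near $\hat Q$, so a nearby frame fits better. Otherwise, the smallest eigenvalue of $K^0_{\hat Q}$ is below $s_{\hat Q}$, and its eigenvectors lie in the span of $\hat R$. Such an eigenvector orthogonal to $Z$ would be a multiple of a column $x$ of $\hat X$ with $U_1^TCx=0$, which was excluded. By \eqref{eq:frame}, $K^0_{\hat Q}\notin\M$.

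(b) Take $Z=e_1$ and
\[
C=\begin{pmatrix}2&0&t\\0&1+t^2&0\\t&0&1\end{pmatrix}.
\]
Then $\hat X=e_2$ and $K^0_{\hat Q}=\diag(2,1+t^2,1)\in\M$, with $\Delta(K^0_{\hat Q})=-\log(1-t^2/2)\ge t^2/2$. The matrix $K=I+(e_1+te_3)(e_1+te_3)^T$ lies in $\M$, with frame $e_2$. Since $K\succeq I$ and $C-K=\diag(0,t^2,-t^2)$, inequality \eqref{eq:scalar} gives $\Delta(K)\le2t^4$.
\end{proof}

\section{The filtered solution}

\subsection{A two-sided bound on the deviance}

The function
\[
J_Q(s)=2\tr\phi_-(C/s)+\tr\bigl(Q^Tg(C/s)Q\bigr)
\]
depends on $Q$ only through a trace, so an eigendecomposition minimizes it. The next lemma shows that it determines the deviance within a factor of two.

\begin{lem}\label{lem:sandwich}
For every $C\succ0$, every frame $Q$ and every $s>0$,
\begin{equation}\label{eq:sandwich}
\tfrac12J_Q(s)\ \le\ \tr\phi_-(C/s)+\tr\bigl(Q^T\phi_+(C/s)Q\bigr)\ \le\ \Delta_Q(s)\ \le\ J_Q(s).
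\end{equation}
\end{lem}

\begin{proof}
Rescale so that $s=1$. The first inequality follows from $g\le2\phi_+$. The second follows from \eqref{eq:profile} and Lemma~\ref{lem:pre}(b) with $f=\phi_+$.

For the third, let
\[
C_+=\max(C,1),\qquad N=C_+-C,\qquad M=Q^TC_+^{-1}Q .
\]
Then $0\preceq N\prec I$, $C_+N=NC_+=N$, $C=C_+(I-N)$ and $0\prec M\preceq I$. The matrix $K=R(R^TC_+R)R^T+QQ^T$ satisfies \eqref{eq:frame}, so $\Delta_Q(1)\le\Delta(K)$. By Lemma~\ref{lem:pre}(a) applied to $C_+$,
\begin{align*}
\log\det K-\log\det C&=\log\det M-\log\det(I-N),\\
\tr(K^{-1}C_+)&=n-q+\tr(Q^TC_+Q),\\
\tr(K^{-1}N)&=\tr N-\tr\bigl((M^{-1}-I)Q^TNQ\bigr).
\end{align*}
Now use $\log\det M=\tr M-q-\tr\phi(M)$, $g(C)=C_++C_+^{-1}-2I$ and $\phi(I-N)=\phi_-(C)$. This gives the identity
\begin{equation}\label{eq:identity}
\Delta(K)=\tr(Q^Tg(C)Q)+\tr\phi_-(C)-\tr\phi(M)+\tr\bigl((M^{-1}-I)Q^TNQ\bigr).
\end{equation}
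The matrix $V=C_+^{-1/2}QM^{-1/2}$ has orthonormal columns, and $V^TNV=M^{-1/2}Q^TNQM^{-1/2}$. The last term of \eqref{eq:identity} therefore equals
\[
\tr\bigl((I-M)V^TNV\bigr)\le\tfrac12\|I-M\|_F^2+\tfrac12\|N\|_F^2\le\tr\phi(M)+\tr\phi_-(C),
\]
where we used \eqref{eq:scalar}. Hence $\Delta(K)\le J_Q(1)$.
\end{proof}

\subsection{Selecting the scale}

Let $\tilde Q_s$ be $U_2$ times orthonormal eigenvectors for the $q$ smallest eigenvalues of $U_2^Tg(C/s)U_2$, with ties broken arbitrarily. The filtered solution is $\tilde K_s=K_{\tilde Q_s}$, with the residual variance refitted by \eqref{eq:root}. By Ky Fan's minimum principle, $\tilde Q_s$ attains $J(s)=\min_QJ_Q(s)$.

\begin{thm}\label{thm:two}
Let $C\succ0$, $Z$ and $p$ be arbitrary, and put $c=\lambda_{\min}(C)$ and $\kappa=\lambda_{\max}(C)/c$.

(a) If $s$ minimizes $J$ on $[c,\kappa c]$, then $\Delta^*\le\Delta(\tilde K_s)\le J(s)\le2\Delta^*$.

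(b) Let $0<\varepsilon\le1$, $a=\min(1,J(c))$ and $h=\sqrt{\varepsilon a}/(4n)$. At least one of the scales
\[
s_j=ce^{jh},\qquad j\in\mathbb Z,\quad 0\le j\le7n\varepsilon^{-1/2}(1+\log\kappa),
\]
satisfies $\Delta(\tilde K_{s_j})\le(2+\varepsilon)\Delta^*$.
\end{thm}

\begin{proof}
Let $K_*$ be a global minimizer, with frame $Q_*$ and residual variance $s_*\in[c,\kappa c]$. Positive multiples of $K_*$ lie in $\M$, so optimality gives $\tr(K_*^{-1}C)=n$. Hence $\Delta(tK_*)=\Delta^*+n\phi(1/t)$ for $t>0$. Taking $t=s/s_*$ and using Lemma~\ref{lem:sandwich} twice, we obtain, for all $s>0$,
\begin{equation}\label{eq:chain}
\Delta^*\le\Delta(\tilde K_s)\le J(s)\le J_{Q_*}(s)\le2\Delta_{Q_*}(s)\le2\Delta^*+2n\phi(s_*/s).
\end{equation}
In particular $J(s_*)\le2\Delta^*$, which proves (a).

In (b), if $a=0$ then $\Delta(\tilde K_c)=0$, so assume $a>0$. Let $u=\log(s_*/c)\in[0,\log\kappa]$. We use the elementary bounds $\phi(e^v)\le v^2$ for $|v|\le1$ and $\phi(e^{-u})\ge\min(u,u^2)/3$. By \eqref{eq:sandwich},
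\[
\Delta^*\ge\phi_-(c/s_*)\ge\min(u,u^2)/3 .
\]
This has two consequences. The first is $\Delta^*\ge a/(8n)$. Indeed, if $u>1$ then $\Delta^*\ge1/3$, and if $u\le1$ then \eqref{eq:chain} gives $a\le2\Delta^*+2nu^2\le8n\Delta^*$. The second is $u\le\sqrt{3a}\,(1+\log\kappa)$. This is clear if $a\ge1/3$. Otherwise $\Delta^*\le J(c)=a<1/3$, so $u^2\le3a$.

The index $j=\lfloor u/h\rfloor$ therefore lies in the stated range, and
\[
2n\phi(s_*/s_j)\le2nh^2=\frac{\varepsilon a}{8n}\le\varepsilon\Delta^* .
\]
Now apply \eqref{eq:chain}.
\end{proof}

\section{The exact solution}

\subsection{A certificate of global optimality}

Differentiating \eqref{eq:free} along the set of frames gives the likelihood equation
\begin{equation}\label{eq:stat}
X^T\bigl[CQ+s_Q\,C^{-1}Q(Q^TC^{-1}Q)^{-1}\bigr]=0 .
\end{equation}
Multiplying the second identity of Lemma~\ref{lem:pre}(a), with $H=C$, by $X^T$ on the left and $CQ$ on the right shows that \eqref{eq:stat} is equivalent to
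\begin{equation}\label{eq:stat2}
X^T\bigl[I-s_Q(K_Q^0)^{-1}\bigr]CQ=0 .
\end{equation}

\begin{thm}\label{thm:cert}
Let the frame $Q_*$, with associated matrices $X_*$ and $R_*$, satisfy \eqref{eq:stat}, and put $K_*=K^0_{Q_*}$. Suppose that for some $\gamma\in(0,1)$,
\[
R_*^TCR_*\succeq\frac{s_{Q_*}}{1-\gamma}I\qquad\text{and}\qquad\bigl\|K_*^{-1/2}CK_*^{-1/2}-I\bigr\|\le\frac{\gamma}{32}.
\]
Then $K_*\in\M$, and every $K\in\M$ satisfies $\Delta(K)\ge\Delta(K_*)+\frac14\Div(K_*,K)$. In particular, $K_*$ is the unique maximum-likelihood covariance matrix.
\end{thm}

\begin{proof}
The first hypothesis gives $K_*\in\M$. Rescale so that $s_{Q_*}=1$, and put
\[
\Pi=Q_*Q_*^T,\quad P=I-\Pi,\quad E=C-K_*,\quad \bar E=K_*^{-1/2}EK_*^{-1/2},\quad G_*=I-K_*^{-1}.
\]
By construction, $PEP=0$, $\tr E=0$ and $G_*=PG_*P$. Hence $\tr(EK_*^{-1})=0$. Moreover, \eqref{eq:stat2}, $G_*Q_*=0$ and $K_*Q_*=Q_*$ imply
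\begin{equation}\label{eq:normal}
\Pi EG_*U_2=0 .
\end{equation}
Let $K\in\M$ have frame $Q$, latent variables $X$ and residual variance $1/\tau$. Put $\Theta=K_*^{1/2}K^{-1}K_*^{1/2}$ and $D=\tr\phi(\Theta)=\Div(K_*,K)$. Then
\[
\Delta(K)-\Delta(K_*)=D+\tr(EK^{-1}),
\]
so it suffices to prove $|\tr(EK^{-1})|\le3D/4$.

We first show that $D$ controls both $\tau$ and the distance between the frames. Put $\delta=\|X^TQ_*\|_F$, so that $\delta^2=q-\|Q^TQ_*\|_F^2=\tr(Q^TPQ)$. Lemma~\ref{lem:sandwich}, with $K_*$ in place of $C$, gives
\[
D\ge\tr\phi_-(\tau K_*)+\tr\bigl(Q^T\phi_+(\tau K_*)Q\bigr)\ge\tr\bigl(Q^T\phi(\tau K_*)Q\bigr).
\]
In the middle expression, the first term is at least $q\phi(\tau)$ if $\tau\le1$, and the second is at least $q\phi(\tau)$ if $\tau\ge1$. Thus $D\ge q\phi(\tau)$. For $\lambda\ge1/(1-\gamma)$, minimizing over $\tau$ gives
\[
\phi(\tau)+\phi(\tau\lambda)\ge\log\frac{(1+\lambda)^2}{4\lambda}\ge\Bigl(\frac{\lambda-1}{\lambda+1}\Bigr)^2\ge\frac{\gamma^2}4 .
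\]
Hence $\phi(\tau)I+\phi(\tau K_*)\succeq\gamma^2P/4$. Adding the two lower bounds on $D$, we find
\begin{equation}\label{eq:control}
q\phi(\tau)\le D,\qquad\gamma^2\delta^2\le8D .
\end{equation}

Next we show that $\tr(EK^{-1})$ is of second order. Let $G=\tau I-K^{-1}$. Since $GQ=0$ and $U_1^T\Pi=0$, we have $G\Pi=GXX^T\Pi$. Using $\tr E=0$ and $PEP=0$, and then \eqref{eq:normal} with $(I+P)G_*=2G_*$, we get
\begin{align*}
\tr(EK^{-1})=-\tr(EG)&=-\tr\bigl(\Pi E(I+P)GXX^T\Pi\bigr)\\
&=\tr\bigl(\Pi E(I+P)(\tau G_*-G)XX^T\Pi\bigr).
\end{align*}
Here $\tau G_*-G=K_*^{-1/2}(\Theta-\tau I)K_*^{-1/2}$. Since $K_*$ commutes with $P$ and $K_*\Pi=\Pi$, it follows that
\[
\tr(EK^{-1})=\tr\bigl((\Theta-\tau I)W\bigr),\qquad W=K_*^{-1/2}XX^T\Pi\bar E(I+P).
\]
The matrix $W$ has rank at most $q$, and $\|W\|\le\gamma/16$, $\|W\|_F\le\gamma\delta/16$. The number $w=4\tr(W)/q$ therefore satisfies $|w|\le1/4$ and $qw^2\le16\|W\|_F^2$. Apply Lemma~\ref{lem:pre}(c) to the pair $(\Theta,4W)$, and in dimension one to the pair $(\tau,w)$:
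\[
4\bigl|\tr((\Theta-I)W)\bigr|\le D+16\|W\|_F^2,\qquad
4\bigl|(\tau-1)\tr W\bigr|\le q\phi(\tau)+16\|W\|_F^2 .
\]
By \eqref{eq:control}, $4|\tr(EK^{-1})|\le2D+\gamma^2\delta^2/8\le3D$.
\end{proof}

\subsection{An iteration that converges to the global maximum}

Rescale $C$ so that $\lambda_{\min}(C)=1$, and put
\[
F=C^{1/2}-C^{-1/2},\qquad A=I-C^{-1}.
\]
Then $g(C)=F^2$, $C-I=F^2+A$, $A=C^{-1/2}F$ and $\|C^{-1/2}\|=1$. Let $\tilde X$ and $\tilde Q$ be the latent variables and frame of the filtered solution at $s=1$. They satisfy $\tilde X^TF^2\tilde Q=0$. Put $\Lambda_1=\tilde X^TF^2\tilde X$ and $\Lambda_2=\tilde Q^TF^2\tilde Q$.

As in the perturbation theory of invariant subspaces \cite{stewart}, we describe nearby subspaces by matrices $T\in\R^{p\times q}$. Define
\[
V_T=\tilde Q+\tilde XT,\qquad X_T=\tilde X-\tilde QT^T,\qquad Q_T=V_T(V_T^TV_T)^{-1/2}.
\]
Then $Q_T$ is a frame, $X_T^TV_T=0$, and $X_T$ spans the corresponding latent subspace. The iteration is $T_0=0$ and $T_{k+1}=\Phi(T_k)$, where
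\begin{equation}\label{eq:iter}
\Phi(T)=\Lambda_1^{-1}\bigl(T\Lambda_2+X_T^TAV_TN_T\bigr),\qquad N_T=s_{Q_T}(V_T^TC^{-1}V_T)^{-1}V_T^TV_T-I .
\end{equation}

\begin{thm}\label{thm:exact}
There are absolute constants $\theta_0,c_0>0$, with $c_0\theta_0\le1/2$, such that the following holds. Suppose that $K^\circ\in\M$ has gap $\gamma$, that $(1-\eta)K^\circ\preceq C\preceq(1+\eta)K^\circ$, and that $\theta=\eta/\gamma\le\theta_0$. Then $\Delta$ has a unique minimizer $K_*$ over $\M$, the iteration \eqref{eq:iter} is well defined, and the frame $Q_*$ of $K_*$ satisfies
\[
\bigl\|Q_{T_k}Q_{T_k}^T-Q_*Q_*^T\bigr\|\le(c_0\theta)^{k+2}\qquad(k\ge0).
\]
Consequently $K_{Q_{T_k}}\to K_*$.
\end{thm}

\begin{proof}
All implied constants are absolute, estimates of matrices are in operator norm, and $\theta_0$ is taken sufficiently small.

\emph{The starting point.} Let $Q^\circ$ and $s^\circ$ be the frame and residual variance of $K^\circ$. Since $\lambda_{\min}(C)=1$, we have $s^\circ=1+O(\eta)$. The hypothesis also gives $C^{-1/2}(C-K^\circ)C^{-1/2}=O(\eta)$ and $C^{1/2}Q^\circ=O(1)$. Thus
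\[
FQ^\circ=C^{-1/2}(C-K^\circ)Q^\circ+(s^\circ-1)C^{-1/2}Q^\circ=O(\eta).
\]
By the Courant--Fischer theorem, $\Lambda_2=O(\eta^2)$, that is, $F\tilde Q=O(\eta)$. The $(d+p)$th largest eigenvalue $\lambda$ of $C$ is at least $(1-\eta)s^\circ/(1-\gamma)$, so $g(\lambda)\ge(1-1/\lambda)^2\ge\gamma^2/4$. Now $g(\lambda)$ is the $(q+1)$th smallest eigenvalue of $F^2$, and compression to $U_2$ cannot decrease it. Hence $\Lambda_1\succeq\gamma^2I/4$.

\emph{Contraction.} Use the norm $|T|=\|\Lambda_1^{1/2}T\|=\|F\tilde XT\|$, which satisfies $\|T\|\le2|T|/\gamma$, and consider matrix-valued functions on the ball $|T|\le\eta$. Call such a function
\begin{itemize}
\item \emph{moderate} if its norm is $O(1)$ and its Lipschitz constant is $O(1/\gamma)$;
\item \emph{small} if its norm is $O(\eta)$ and its Lipschitz constant is $O(1)$.
\end{itemize}
Small functions are moderate. Products of moderate functions are moderate, and so is the inverse of a moderate function that is $\succeq I/2$. The product of a moderate and a small function is small, because $\eta\le\gamma$. The normalized trace of a small function is small.

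The functions $V=V_T$ and $X_T$ are moderate, and $V^TV\succeq I$. The function $FV$ is small by the choice of norm, and so is $AV=C^{-1/2}FV$. Hence
\[
s_{Q_T}-1=\tfrac1q\tr\bigl[(V^TV)^{-1}\bigl((FV)^TFV+V^TAV\bigr)\bigr]
\]
is small. Also $V^TC^{-1}V=V^TV-V^TAV\succeq I/2$, so
\[
N_T=(V^TC^{-1}V)^{-1}\bigl[(s_{Q_T}-1)V^TV+V^TAV\bigr]
\]
is small. As a product of two small functions, $(X_T^TAV)N_T$ has norm $O(\eta^2)$ and Lipschitz constant $O(\eta)$. The same bounds hold for $T\Lambda_2$. Since $|\Lambda_1^{-1}H|\le2\|H\|/\gamma$ for every $H$,
\[
|\Phi(T)|=O(\theta\eta),\qquad|\Phi(T)-\Phi(T')|\le O(\theta)\,|T-T'| .
\]
Thus $\Phi$ maps the ball into itself and is a contraction. Its fixed point $T_*$ satisfies $|T_k-T_*|\le(O(\theta))^{k+1}\eta$. The projection $V(V^TV)^{-1}V^T$ is moderate, which gives the stated rate with $Q_*=Q_{T_*}$.

\emph{Global optimality.} We have $X_T^TF^2V_T=\Lambda_1T-T\Lambda_2$. Using $F^2=C+C^{-1}-2I$ and $X_T^TV_T=0$, we find
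\[
\Lambda_1\bigl(T-\Phi(T)\bigr)=X_T^T(F^2V_T-AV_TN_T)=X_T^T\bigl[CV_T+C^{-1}V_T(I+N_T)\bigr].
\]
Up to invertible factors on the left and right, this is the left side of \eqref{eq:stat} at $Q_T$. So $Q_*$ satisfies \eqref{eq:stat}.

Put $K_*=K^0_{Q_*}$, $\Pi=Q_*Q_*^T$ and $H=C-I$. Then
\[
C-K_*=H\Pi+\Pi H-\Pi H\Pi-(s_{Q_*}-1)\Pi .
\]
By the previous step, $C^{-1/2}H\Pi=F\Pi$, $\Pi H\Pi=\Pi(F^2+A)\Pi$ and $s_{Q_*}-1$ are all $O(\eta)$. Hence $C^{-1/2}(C-K_*)C^{-1/2}=O(\eta)$, and so also $K_*^{-1/2}CK_*^{-1/2}-I=O(\eta)$. In particular, $K_*\succeq(1-O(\eta))K^\circ$. The $d+p$ largest eigenvalues of $K_*$ are therefore at least
\[
\frac{1-O(\eta)}{1-\gamma}\ge\frac{s_{Q_*}}{1-\gamma/2}.
\]
As they exceed $s_{Q_*}$, they are the eigenvalues of $R_*^TCR_*$. Theorem~\ref{thm:cert} now applies with $\gamma/2$ in place of $\gamma$. The last assertion follows from the continuity of $K_Q$ in $QQ^T$.
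\end{proof}

\begin{cor}\label{cor:gauss}
Let the columns of $Y$ be independent $\mathcal N(0,K^\circ)$ vectors, where $K^\circ\in\M$ has gap $\gamma$. There is an absolute constant $c_1$ such that, if $m\ge c_1n/\gamma^2$, the conclusions of Theorem~\ref{thm:exact} hold with $\theta=6\gamma^{-1}\sqrt{n/m}$, with probability at least $1-2e^{-n/2}$.
\end{cor}

\begin{proof}
For $m\ge n$, all singular values of an $n\times m$ standard Gaussian matrix lie within $\sqrt n+t$ of $\sqrt m$, with probability at least $1-2e^{-t^2/2}$ \cite[Theorem II.13]{davidson}. Apply this to $(K^\circ)^{-1/2}Y$ with $t=\sqrt n$. For $m\ge4n$, it gives the hypothesis of Theorem~\ref{thm:exact} with $\eta=6\sqrt{n/m}$. Take $c_1=\max(4,36/\theta_0^2)$.
\end{proof}

The bound for $k=0$ in Theorem~\ref{thm:exact} has no analogue for \lvreml. Let $Z=e_1$, $p=1$, $K^\circ=\left(\begin{smallmatrix}3&1\\1&2\end{smallmatrix}\right)\oplus(1)$ and $C=K^\circ+t(e_1e_3^T+e_3e_1^T)$, with $t>0$ small. Then $\hat X=e_2$, and the derivative of $\L_X$ at $\hat X$ in the direction $e_3$ is $-2t/5$. The derivative vanishes at the maximum-likelihood solution, and the second derivative is bounded. So \lvreml\ is at a distance of order at least $t$ from that solution, while the filtered solution is at distance $O(t^2)$.

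\section{Hardness of the general problem}

\begin{thm}\label{thm:hard}
There is an $\varepsilon_0>0$ such that it is NP-hard to approximate $\Delta^*$ within a factor $1+\varepsilon_0$, given rational $C\succ0$, $Z$ and $p$. This remains true for inputs that satisfy the hypothesis $\lambda_{\min}(C_{11})>s_{\hat Q}$ of \cite[Theorem 4]{mm}.
\end{thm}

We reduce graph colouring to the search for orthonormal approximate eigenvectors of a non-symmetric matrix, and then embed that problem in the likelihood. Auxiliary symbols in this section are independent of those used above. We rely on two published results.

\begin{enumerate}
\item[(H1)] There is a $\psi>0$ such that it is NP-hard to distinguish 5-regular graphs that are 3-colourable from those in which every 3-colouring leaves at least a fraction $\psi$ of the edges monochromatic \cite{feige}.
\item[(H2)] The group $\mathrm{SL}_3(\mathbb Z)$ has Kazhdan's property (T) \cite{bekka}. Consequently, in every orthogonal representation $\pi$, the distance from a vector $v$ to the subspace of invariant vectors is $O(\max_x\|\pi(x)v-v\|)$. Here $x$ ranges over the six generators $I+e_ie_j^T$, $i\ne j$, and the constant is absolute.
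\end{enumerate}

Obtaining a bounded number of matrices with a spectral gap from a group representation is a standard way to build quantum expanders \cite{harrow}. Colouring was encoded by orthogonality constraints, for a different problem, in \cite{peeters}.

\subsection{Forcing a projection to be nearly diagonal}

Let $\nu$ be the number of vertices of the graph. Choose a prime $\ell\in[\nu,2\nu]$, let $h=\ell^2+\ell+1$ be the number of points of the projective plane over $\mathbb F_\ell$, and put $r=\nu h$.

\begin{lem}\label{lem:rigid}
One can construct in polynomial time orthogonal matrices $O_1,\dots,O_7$ on $\R^r=\R^\nu\otimes\R^h$ with the following properties. They commute with $D\otimes I$ for every diagonal $D$. For every orthogonal projection $P$, the off-diagonal part of $P$ has Frobenius norm $O(\sqrt\nu+\max_i\|O_iP-PO_i\|_F)$.
\end{lem}

\begin{proof}
The group $\mathrm{SL}_3(\mathbb Z)$ acts 2-transitively on the projective plane, through $\mathrm{SL}_3(\mathbb F_\ell)$. Let $O_1,\dots,O_6$ be $I_\nu$ tensored with the permutation matrices of the six generators. Take $\nu$ distinct rows of the largest Sylvester--Hadamard matrix of order at most $h$, and pad them with ones. This gives $\chi_1,\dots,\chi_\nu\in\{\pm1\}^h$, any two of which differ in at least $h/4$ positions. Let $O_7=\bigoplus_v\diag(\chi_v)$. The commutation property is clear.

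Put $b=\max_i\|O_iP-PO_i\|_F$, and let $\bar P$ be the average of the conjugates of $P$ under the finite group generated by $O_1,\dots,O_6$. Then $\|\bar P\|\le1$, and $\|P-\bar P\|_F=O(b)$ by (H2). By 2-transitivity,
\[
\bar P=B\otimes(I-e)+B'\otimes e,\qquad\|B\|,\|B'\|\le1,
\]
where $e$ is the projection onto the constant vectors in $\R^h$. Hence $\|P-B\otimes I\|_F=O(b+\sqrt\nu)$, and
\[
h\sum_{v\ne w}B_{vw}^2\le\sum_{v,w}B_{vw}^2\|\chi_v-\chi_w\|^2=\|O_7(B\otimes I)-(B\otimes I)O_7\|_F^2=O(b^2+\nu).
\]
The left side is the squared Frobenius norm of the off-diagonal part of $B\otimes I$.
\end{proof}

\subsection{Orthonormal approximate eigenvectors}

For $T\in\R^{N\times N}$, let $\rho(T,k)$ be the minimum of $\|TV-V\Lambda\|_F^2$ over all $V\in\R^{N\times k}$ with $V^TV=I$ and all real diagonal $\Lambda$. It is non-decreasing in $k$, and unchanged when a multiple of $I$ is added to $T$. Since $V$ can be rotated, $\Lambda$ may equally range over symmetric matrices. Minimizing over these gives
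\begin{equation}\label{eq:rho}
\rho(T,k)=\min_V\bigl(\|TV\|_F^2-\|V^TAV\|_F^2\bigr),\qquad A=\tfrac12(T+T^T).
\end{equation}

\begin{lem}\label{lem:eig}
There is a $\delta>0$ with the following property. To each sufficiently large graph as in (H1), one can associate a matrix $T$ of order $N=27r$, with $\|T\|\le50$, such that $\rho(T,N/3)=0$ in the first case of (H1) and $\rho(T,N/3)\ge\delta N$ in the second. The matrix $T$ is computable in polynomial time to any inverse polynomial accuracy.
\end{lem}

\begin{proof}
Let $\Gamma$ be the adjacency matrix tensored with $I_h$. It is the adjacency matrix of $h$ disjoint copies of the graph. For $1\le i,j\le9$, define $r\times r$ matrices
\[
F_{ii}=F_{i8}=F_{8i}=I\quad(i\le9),\qquad F_{i9}=F_{9i}^T=O_i\quad(i\le7),
\]
and $F_{ij}=0$ otherwise. Let $G$ be the symmetric matrix whose $r\times r$ blocks are indexed by the 27 pairs $\alpha=(i,a)$, with $i\le9$ and $a\le3$, and given by
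\[
G_{(i,a),(j,b)}=F_{ij}\quad(a\ne b),\qquad G_{(8,a),(9,a)}=G_{(9,a),(8,a)}=\Gamma .
\]
All other blocks, including the diagonal ones, are zero. Summing norms along block rows gives $\|G\|\le18+5=23$. Let $D$ be block diagonal with blocks $I,2I,\dots,27I$, and set
\[
S=(I+G/46)^{1/2},\qquad T=SDS^{-1}.
\]
Then $\|T\|\le27\sqrt3<50$, and the binomial series for $S^{\pm1}$ converge geometrically.

Suppose that the graph has a proper 3-colouring, and use it on every copy. Let $P_a$ be the diagonal projection onto colour $a$. It commutes with every $F_{ij}$, and $P_a\Gamma P_a=0$. In each block $(i,a)$, select the coordinate vectors in the range of $P_a$, and collect all $9r=N/3$ of them in a matrix $W$. Then $W^TGW=0$, so the columns of $SW$ are orthonormal eigenvectors of $T$. Hence $\rho(T,N/3)=0$.

Conversely, let $V$ and $\Lambda$ attain $\rho=\rho(T,N/3)$. Write $\approx$ for equality up to $O(\sqrt{\rho+\nu})$ in Frobenius norm. All matrices below have operator norm $O(1)$, so this relation is preserved by multiplication.

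The matrix $W=S^{-1}V$ satisfies $DW\approx W\Lambda$. Assign column $j$ to a block whose value in $D$ is nearest to $\Lambda_{jj}$, and set its other entries to zero. The other values of $D$ are at least $1/2$ away from $\Lambda_{jj}$, so the resulting matrix satisfies $W'\approx W$. After reordering its columns, $W'$ is block diagonal. Its rectangular blocks $W_\alpha$ are submatrices of $W$, so $\|W'\|\le\|W\|$. From $W^T(I+G/46)W=I$ we obtain
\[
W_\alpha^TW_\alpha\approx I,\qquad W_\alpha^TG_{\alpha\beta}W_\beta\approx0 .
\]
Let $P_\alpha$ be the projection onto the range of $W_\alpha$. By the singular value decomposition, $\|W_\alpha^TW_\alpha-I\|_F^2$ bounds both $\|W_\alpha W_\alpha^T-P_\alpha\|_F^2$ and the dimension of the kernel of $W_\alpha$. Therefore
\[
P_\alpha G_{\alpha\beta}P_\beta\approx0,\qquad\sum_\alpha\tr P_\alpha\ge9r-O(\rho+\nu).
\]
As $F_{ii}=I$, it follows that
\[
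\sum_i\Bigl\|I-\sum_aP_{ia}\Bigr\|_F^2=9r-\sum_\alpha\tr P_\alpha+\sum_i\sum_{a\ne b}\|P_{ia}P_{ib}\|_F^2=O(\rho+\nu).
\]
Thus $\sum_aP_{ia}\approx I$ for each $i$. Together with $P_{ia}F_{ij}P_{jb}\approx0$ for $a\ne b$, this gives
\[
P_{ia}F_{ij}\approx P_{ia}F_{ij}P_{ja}\approx F_{ij}P_{ja}.
\]
Taking $j=8$ shows $P_{ia}\approx P_{8a}$ for all $i$. Taking $j=9$ then shows $P_{8a}O_i\approx O_iP_{8a}$. By Lemma~\ref{lem:rigid}, the diagonal parts $D_a$ of the matrices $P_{8a}$ satisfy $D_a\approx P_{8a}$. Hence
\[
D_1+D_2+D_3\approx I,\qquad D_a\Gamma D_a\approx0 .
\]
Colour each of the $r$ vertices of the $h$ copies with an $a$ that maximizes its entry in $D_a$. By the first relation, this entry is at least $1/4$ at all but $O(\rho+\nu)$ vertices. Each monochromatic edge between two non-exceptional vertices contributes at least $4^{-4}$ to $\sum_a\|D_a\Gamma D_a\|_F^2$. Since the degree is five, there are $O(\rho+\nu)$ monochromatic edges in all. In the second case of (H1) there are at least $5\psi r/2$. As $\nu=o(r)$, we conclude that $\rho\ge\delta N$ for a constant $\delta>0$.
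\end{proof}

\subsection{Embedding in the likelihood}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Take $T$ from Lemma~\ref{lem:eig}, put $k=N/3$, and add $51I$ to $T$, so that $A=(T+T^T)/2\succeq I$. Choose an absolute integer constant $\mu>0$ such that
\[
B=\tfrac12(T^TT+\mu I)-A^2\succeq I .
\]
On $\R^N\oplus\R^N\oplus\R^{N^2}$, of dimension $n=2N+N^2$, define
\[
H=\begin{pmatrix}\beta I&B^{1/2}&0\\B^{1/2}&A&0\\0&0&0\end{pmatrix}.
\]
Here $\beta$ is an absolute integer constant, large enough that the upper left $2N\times2N$ block is $\succeq I/2$. We have $\|H\|=O(1)$. Since $B$ is well conditioned, we can compute in polynomial time a rational symmetric $C$ with $\|C-I-H/n\|\le n^{-2}$. This matrix is positive definite. Let $Z$ consist of the first $N$ coordinate vectors, and let $p=N-k$, so that $q=N^2+k$. We claim that
\begin{equation}\label{eq:claim}
2n^2\Delta^*=\mu k+\rho(T,k)+O(1).
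\end{equation}

Expand \eqref{eq:free} to second order in $C-I$. The first-order terms cancel. The remainder and the rounding error are both $O(q/n^3)$. Uniformly over frames, therefore,
\[
2n^2\Delta_Q^0=2\|HQ\|_F^2-\|Q^THQ\|_F^2-\tfrac1q\bigl(\tr Q^THQ\bigr)^2+O(1).
\]
The first block of $Q$ is zero. Let $V\in\R^{N\times q}$ be its second block, and put $E=VV^T$. Then $0\preceq E\preceq I$ and $\tr E\ge q-N^2=k$. Also $\tr(Q^THQ)=\tr(EA)=O(N)$, so the third term above is $O(1)$. Since $2(B+A^2)=T^TT+\mu I$,
\[
2n^2\Delta_Q^0=f(E)+O(1),\qquad f(E)=\tr\bigl(E(T^TT+\mu I)\bigr)-\|A^{1/2}EA^{1/2}\|_F^2 .
\]
The function $f$ is concave. The matrix $E$ is a convex combination of orthogonal projections of rank at least $k$, because the polytope $\{x\in[0,1]^N:\sum_ix_i\ge k\}$ has integer vertices. On a projection of rank $j\ge k$, equation \eqref{eq:rho} gives $f\ge\mu j+\rho(T,j)\ge\mu k+\rho(T,k)$. As $\Delta_Q\ge\Delta_Q^0$, this proves the lower bound in \eqref{eq:claim}.

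For the upper bound, form $Q$ from a minimizer in \eqref{eq:rho}, placed in the second block, and all coordinate vectors of the third block. Then $f(E)=\mu k+\rho(T,k)$. The columns of $R$ lie in the first two blocks, so
\[
R^TCR\succeq\Bigl(1+\frac1{2n}-\frac1{n^2}\Bigr)I,\qquad\text{whereas}\qquad s_Q=1+O\Bigl(\frac1{nN}\Bigr).
\]
For large $N$, we thus have $R^TCR\succ s_QI$ and $\Delta_Q=\Delta_Q^0$. This proves \eqref{eq:claim}. It also gives $\lambda_{\min}(C_{11})>s_Q\ge s_{\hat Q}$.

By Lemma~\ref{lem:eig}, $2n^2\Delta^*$ is at most $\mu N/3+O(1)$ in the first case of (H1), and at least $\mu N/3+\delta N-O(1)$ in the second. An approximation of $\Delta^*$ within a sufficiently small constant factor greater than one distinguishes the two cases.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{fusi} N. Fusi, O. Stegle and N. D. Lawrence. Joint modelling of confounding factors and prominent genetic regulators provides increased accuracy in genetical genomics studies. \emph{PLoS Comput. Biol.} 8:e1002330, 2012.
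\bibitem{buettner} F. Buettner et al. Computational analysis of cell-to-cell heterogeneity in single-cell RNA-sequencing data reveals hidden subpopulations of cells. \emph{Nat. Biotechnol.} 33:155--160, 2015.
\bibitem{tipping} M. E. Tipping and C. M. Bishop. Probabilistic principal component analysis. \emph{J. R. Stat. Soc. B} 61:611--622, 1999.
\bibitem{kalaitzis} A. Kalaitzis and N. D. Lawrence. Residual component analysis. \emph{Proc. ICML}, 2012.
\bibitem{mm} M. A. Malik and T. Michoel. Restricted maximum-likelihood method for learning latent variance components in gene expression data with known and unknown confounders. arXiv:2005.02921.
\bibitem{ekvall} K. O. Ekvall. Targeted principal components regression. arXiv:2004.14009.
\bibitem{bresler} Y. Bresler. Maximum likelihood estimation of a linearly structured covariance with application to antenna array processing. \emph{Proc. 4th ASSP Workshop on Spectrum Estimation and Modeling}, 1988.
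\bibitem{suzuki} M. Suzuki and H. Chen. Exact unconditional ML estimation of DOA. \emph{Proc. APSIPA ASC}, 876--882, 2009.
\bibitem{stoica} P. Stoica and K. C. Sharman. Maximum likelihood methods for direction-of-arrival estimation. \emph{IEEE Trans. Acoust. Speech Signal Process.} 38:1132--1143, 1990.
\bibitem{viberg} M. Viberg and B. Ottersten. Sensor array processing based on subspace fitting. \emph{IEEE Trans. Signal Process.} 39:1110--1121, 1991.
\bibitem{ottersten} B. Ottersten, M. Viberg and T. Kailath. Analysis of subspace fitting and ML techniques for parameter estimation from sensor array data. \emph{IEEE Trans. Signal Process.} 40:590--600, 1992.
\bibitem{lai} Z. Lai, L.-H. Lim and K. Ye. Grassmannian optimization is NP-hard. arXiv:2406.19377.
\bibitem{chen} Y. Chen and Y. Xia. A rank-one linear term makes orthogonal trace minimization NP-hard. arXiv:2612.06647.
\bibitem{paul} D. Paul. Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. \emph{Statist. Sinica} 17:1617--1642, 2007.
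\bibitem{stewart} G. W. Stewart. Error and perturbation bounds for subspaces associated with certain eigenvalue problems. \emph{SIAM Rev.} 15:727--764, 1973.
\bibitem{davidson} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~I, 317--366. North-Holland, 2001.
\bibitem{feige} U. Feige, M. M. Halld\'orsson, G. Kortsarz and A. Srinivasan. Approximating the domatic number. \emph{SIAM J. Comput.} 32:172--195, 2002.
\bibitem{bekka} B. Bekka, P. de la Harpe and A. Valette. \emph{Kazhdan's Property (T)}. Cambridge University Press, 2008.
\bibitem{harrow} A. W. Harrow. Quantum expanders from any classical Cayley graph expander. \emph{Quantum Inf. Comput.} 8:715--721, 2008.
\bibitem{peeters} R. Peeters. Orthogonal representations over finite fields and the chromatic number of graphs. \emph{Combinatorica} 16:417--431, 1996.
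\end{thebibliography}

\end{document}
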